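\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Sharp Relaxed Triangle Inequality for Kullback-Leibler Divergence Between Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triangle inequality fails for the Kullback-Leibler (KL) divergence, but among Gaussian distributions it fails by a controlled amount. Xiao \textit{et al.} recently determined the largest value of $\KL(\N_1\|\N_3)$ compatible with given values of $\KL(\N_1\|\N_2)$ and $\KL(\N_2\|\N_3)$, together with all maximizers. Their proof optimizes over means and covariances separately and then optimizes the trade-off between the two. This paper proves the same theorem, equality conditions included, without any of these optimization problems. Once each mean is absorbed into a matrix of one higher dimension, the excess in the triangle inequality is half the inner product of two matrices. The Cauchy--Schwarz inequality and a one-line eigenvalue estimate then give the exact supremum. We close with the resulting bound for chains of Gaussian distributions.
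\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} arguments in statistics and machine learning compare two distributions by passing through a third. If the comparison uses the Kullback-Leibler divergence \cite{kl}
\[
\KL(p\,\|\,q)=\int p(\bm x)\log\frac{p(\bm x)}{q(\bm x)}\,d\bm x,
\]
such an argument needs a substitute for the triangle inequality.

A substitute exists for Gaussian distributions $\N_i=\N(\bm\mu_i,\bm\Sigma_i)$ on $\mathbb R^n$ with positive definite covariances. For these, the divergence is given by the standard formula \cite{pardo}
\begin{equation}\label{eq:kl}
\begin{aligned}
2\KL(\N_i\|\N_j)={}&\Tr(\bm\Sigma_j^{-1}\bm\Sigma_i)-n-\log|\bm\Sigma_j^{-1}\bm\Sigma_i|\\
&+(\bm\mu_i-\bm\mu_j)^\top\bm\Sigma_j^{-1}(\bm\mu_i-\bm\mu_j).
\end{aligned}
\end{equation}
Suppose that
\begin{equation}\label{eq:constraints}
\KL(\N_1\|\N_2)=\Delta_1,\qquad \KL(\N_2\|\N_3)=\Delta_2 .
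\end{equation}
Zhang \textit{et al.} \cite{zhang} bounded $\KL(\N_1\|\N_3)$ in terms of $\Delta_1$ and $\Delta_2$ alone. Xiao \textit{et al.} \cite{xiao} then obtained the best possible bound,
\begin{equation}\label{eq:main}
\begin{aligned}
\KL(\N_1\|\N_3)\le{}&\Delta_1+\Delta_2\\
&+\tfrac12\,[w_2(2\Delta_1)-1]\,[w_2(2\Delta_2)-1],
\end{aligned}
\end{equation}
where $w_2(t)$ is the root $x\ge1$ of $x-\log x=1+t$. They also found every case of equality.

The last term of \eqref{eq:main} has one factor for each constraint, yet in \cite{xiao} it is reached through a long analysis of coupled optimization problems. This raises a question: \textit{is \eqref{eq:main} simply an instance of the Cauchy--Schwarz inequality?} We show that it is. The paper makes two contributions.
\begin{enumerate}
\item We prove \eqref{eq:main} by writing twice the excess $\KL(\N_1\|\N_3)-\Delta_1-\Delta_2$ as an inner product of two $(n+1)\times(n+1)$ matrices, whose norms are at most $w_2(2\Delta_1)-1$ and $w_2(2\Delta_2)-1$. Only \eqref{eq:kl} and elementary linear algebra and calculus are assumed.
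\item We read the necessary and sufficient conditions for equality off the same inequality. In particular, a single matrix entry shows why the three means must coincide.
\end{enumerate}

Section~\ref{sec:related} describes earlier work and the origin of our tools, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the results and outlines the argument. Section~\ref{sec:discussion} compares it with the earlier proof and gives an application, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Related Work}\label{sec:related}
\noindent
The dimension-free relaxed triangle inequality for Gaussians originates with Zhang \textit{et al.} \cite{zhang}. Their bound is $3\Delta_1+3\Delta_2+2\sqrt{\Delta_1\Delta_2}$ to leading order for small divergences. Their treatment of the covariances is already sharp, and the loss comes from the means. The closest work to ours is that of Xiao \textit{et al.} \cite{xiao}, who removed this loss. All the statements in Section~\ref{sec:main} are theirs, and we know of no earlier proof of the sharp theorem other than the one in \cite{xiao}. As in both papers, we reduce to the case where $\N_2$ is standard.

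Each of our three tools is known in another setting. The representation of an $n$-dimensional Gaussian by a positive definite matrix of order $n+1$ is due to Calvo and Oller \cite{calvo}, and Nielsen \cite{nielsen} records that it preserves KL divergence. The expression of the excess as an inner product is the three-point identity for Bregman divergences \cite{chen}, applied to $-\log\det$. The inequality in Lemma~\ref{lem:norm} is the lower bound for self-concordant functions \cite[Section~4.1]{nesterov}, applied to $-\log\det$ at the identity matrix. What we add is the observation that these tools combine without loss and determine all the maximizers. Each takes a few lines to verify, and we do so below.

\section{Notations}\label{sec:notation}
\noindent
For $t>-1$, let
\[
\varphi(t)=t-\log(1+t).
\]
On $[0,\infty)$ this function increases strictly from $0$ to $\infty$, and its inverse there is $w_2(t)-1$. In terms of the Lambert $W$ function, $w_2(t)=-W_{-1}(-e^{-(1+t)})$, but we do not need this expression. Given $\Delta_1,\Delta_2>0$, we write
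\[
a=w_2(2\Delta_1)-1,\qquad b=w_2(2\Delta_2)-1 .
\]
Thus $a,b>0$, $\varphi(a)=2\Delta_1$ and $\varphi(b)=2\Delta_2$.

For a square matrix $\bm M$ with positive determinant, let
\[
D(\bm M)=\Tr(\bm M-\bm I)-\log|\bm M| .
\]
Real symmetric matrices carry the inner product $\Tr(\bm X\bm Y)$, whose norm is the Frobenius norm $\|\bm X\|_F$. These symbols are collected in Table~\ref{tab:notation}.

\begin{table}[!t]
\caption{Notations}\label{tab:notation}
\centering
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$\varphi(t)$ & $t-\log(1+t)$, for $t>-1$\\
$w_2(t)$ & the root $x\ge1$ of $x-\log x=1+t$, for $t\ge0$\\
$a,\ b$ & the positive roots of $\varphi(a)=2\Delta_1$, $\varphi(b)=2\Delta_2$\\
$|\bm M|$ & determinant of $\bm M$\\
$D(\bm M)$ & $\Tr(\bm M-\bm I)-\log|\bm M|$\\
$\|\bm X\|_F$ & $\sqrt{\Tr(\bm X^2)}$, for symmetric $\bm X$\\
$\bm I$ & identity matrix of the appropriate order\\
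\hline
\end{tabular}
\end{table}

\section{Dimension-free Supremum}\label{sec:main}
\noindent
We treat a standard middle distribution first and then remove this restriction.

\subsection{Core Lemma~\ref{lem:core}}

\begin{lemma}\label{lem:core}
Let $\Delta_1,\Delta_2>0$ and $\N_2=\N(\bm 0,\bm I)$. Any Gaussians $\N_1,\N_3$ satisfying \eqref{eq:constraints} obey
\[
\KL(\N_1\|\N_3)\le\Delta_1+\Delta_2+\tfrac12ab,
\]
with equality exactly when, for some unit vector $\bm q\in\mathbb R^n$,
\begin{equation}\label{eq:core-equality}
\left\{
\begin{aligned}
\bm\mu_1&=\bm\mu_3=\bm 0,\\
\bm\Sigma_1&=\bm I+a\,\bm q\bm q^\top,\\
\bm\Sigma_3^{-1}&=\bm I+b\,\bm q\bm q^\top .
\end{aligned}
\right.
\end{equation}
For every unit vector $\bm q$, these parameters satisfy \eqref{eq:constraints}.
\end{lemma}

The proof, given in Appendix~\ref{app:core}, has three steps.
\begin{enumerate}
\item \textbf{Absorbing the Means.} We build positive definite matrices $\bm A$ from $\N_1$ and $\bm C$ from $\N_3$ such that $D(\bm A)=2\Delta_1$, $D(\bm C)=2\Delta_2$ and $D(\bm A\bm C)=2\KL(\N_1\|\N_3)$.
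\item \textbf{Applying Cauchy--Schwarz.} The difference $D(\bm A\bm C)-D(\bm A)-D(\bm C)$ is the inner product of $\bm A-\bm I$ and $\bm C-\bm I$. By Lemma~\ref{lem:norm}, these matrices have norms at most $a$ and $b$.
\item \textbf{Reading Off Equality.} In the case of equality the two matrices are proportional and have rank one. The last diagonal entry of $\bm A-\bm I$ is zero, which forces the means to vanish.
\end{enumerate}

\subsection{The Supremum for General Gaussians}
\noindent
An affine change of variables turns Lemma~\ref{lem:core} into the main theorem of \cite{xiao}.

\begin{theorem}\label{thm:main}
Fix $n\ge1$, $\Delta_1,\Delta_2>0$, a Gaussian $\N_2$ on $\mathbb R^n$, and an invertible matrix $\bm B_2$ with $\bm\Sigma_2=\bm B_2\bm B_2^\top$. Any Gaussians $\N_1,\N_3$ satisfying \eqref{eq:constraints} obey \eqref{eq:main}, with equality exactly when, for some orthogonal matrix $\bm Q$,
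\begin{equation}\label{eq:equality}
\left\{
\begin{aligned}
\bm\mu_1&=\bm\mu_2=\bm\mu_3,\\
\bm\Sigma_1&=\bm B_2\bm Q\diag\bigl(w_2(2\Delta_1),1,\dots,1\bigr)\bm Q^\top\bm B_2^\top,\\
\bm\Sigma_3&=\bm B_2\bm Q\diag\bigl(w_2(2\Delta_2)^{-1},1,\dots,1\bigr)\bm Q^\top\bm B_2^\top .
\end{aligned}
\right.
\end{equation}
For every orthogonal $\bm Q$ these parameters satisfy \eqref{eq:constraints}, so the right side of \eqref{eq:main} is the supremum and is attained.
\end{theorem}
\begin{IEEEproof}
The change of variables is carried out in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}\label{rem:zero}
If $\Delta_1\Delta_2=0$, then $\N_2$ equals $\N_1$ or $\N_3$, and \eqref{eq:main} holds with equality. Since the right side of \eqref{eq:main} increases in both variables, the bound also holds when the equalities in \eqref{eq:constraints} are replaced by upper bounds.
\end{remark}

The expansion for small divergences in \cite{xiao} follows as well.

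\begin{theorem}\label{thm:small}
As $\Delta_1,\Delta_2\to0$, the supremum in Theorem~\ref{thm:main} equals
\[
\Delta_1+\Delta_2+2\sqrt{\Delta_1\Delta_2}+o(\Delta_1)+o(\Delta_2).
\]
\end{theorem}
\begin{IEEEproof}
The expansion is computed in Appendix~\ref{app:small}.
\end{IEEEproof}

\section{Discussions and Applications}\label{sec:discussion}

\subsection{Comparison with the Existing Proof}
\noindent
The proof in \cite{xiao} divides each $\Delta_i$ into a part spent on the mean and a part spent on the covariance. It then solves three problems, using eight auxiliary lemmas in all.
\begin{enumerate}
\item It maximizes the mean term, by the Cauchy--Schwarz inequality for vectors and an eigenvalue bound. Here the means are entries of $\bm A$ and $\bm C$ and need no estimate of their own.
\item It maximizes the covariance term by invoking \cite[Appendix~H]{zhang}. That argument rests on a two-variable superadditivity inequality for $w_2$, which \cite{xiao} reproves by locating critical points. Here the two matrices are separated before any eigenvalue is examined, and the monotonicity of one scalar function suffices.
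\item It maximizes the sum over all ways of dividing $\Delta_1$ and $\Delta_2$, by excluding critical points inside a rectangle and inspecting its four edges. Here $\Delta_1$ and $\Delta_2$ are never divided, so this problem does not arise.
\end{enumerate}
Separating the matrices costs nothing because both norm bounds are attained at positive multiples of a rank-one projection. Taking the same projection for both makes the Cauchy--Schwarz inequality an equality too.

\subsection{Application to Multi-step Bounds}
\noindent
In safe reinforcement learning, the relaxed triangle inequality is used to pass from one policy update to several \cite{liu}. For this purpose it is convenient to write \eqref{eq:main} multiplicatively. We have
\[
\varphi(a)+\varphi(b)+ab=\varphi\bigl((1+a)(1+b)-1\bigr),
\]
an identity that appears in other notation in \cite{zhang,xiao}. Hence \eqref{eq:main} says that
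\[
w_2\bigl(2\KL(\N_1\|\N_3)\bigr)\le w_2(2\Delta_1)\,w_2(2\Delta_2).
\]
By induction and Remark~\ref{rem:zero}, Gaussians $\N_1,\dots,\N_{k+1}$ with $\KL(\N_j\|\N_{j+1})\le\Delta_j$ for $1\le j\le k$ satisfy
\[
\KL(\N_1\|\N_{k+1})\le\frac12\,\varphi\Bigl(\prod_{j=1}^k w_2(2\Delta_j)-1\Bigr).
\]
By \eqref{eq:kl}, this bound is attained when the means agree and $\bm\Sigma_j=\diag\bigl(\prod_{i=j}^k w_2(2\Delta_i),1,\dots,1\bigr)$, with $\bm\Sigma_{k+1}=\bm I$.

\section{Conclusion}\label{sec:conclusion}
\noindent
The sharp relaxed triangle inequality of Xiao \textit{et al.} follows from the Cauchy--Schwarz inequality for symmetric matrices of order $n+1$. Each factor $w_2(2\Delta_i)-1$ is the largest Frobenius distance from the identity to a positive definite matrix $\bm M$ with $D(\bm M)=2\Delta_i$. This accounts for the product form of the bound, its independence of the dimension, and the rank-one structure of the maximizers.

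\appendices

\section{Lemma~\ref{lem:norm} and Its Proof}\label{app:norm}

\begin{lemma}\label{lem:norm}
Let $\bm M$ be symmetric positive definite with $D(\bm M)=\varphi(c)$, where $c>0$. Then $\|\bm M-\bm I\|_F\le c$. If equality holds, then $\bm M-\bm I=c\,\bm v\bm v^\top$ for a unit vector $\bm v$.
\end{lemma}

\begin{IEEEproof}
Since $\varphi(0)=0$ and $\varphi'(t)=t/(1+t)$, we have
\[
\varphi(t)=t^2g(t),\qquad g(t)=\int_0^1\frac{s\,ds}{1+st}.
\]
The integrand shows that $g$ is strictly decreasing on $(-1,\infty)$. Let $t_i$ be the eigenvalues of $\bm M-\bm I$ and let $r=\|\bm M-\bm I\|_F$. Then $\sum_it_i^2=r^2$ and $-1<t_i\le r$, so
\[
\varphi(c)=D(\bm M)=\sum_i t_i^2\,g(t_i)\ge\sum_i t_i^2\,g(r)=\varphi(r).
\]
Hence $r\le c$. If $r=c$, the inequality is an equality term by term, so each $t_i$ is $0$ or $c$. As $\sum_it_i^2=c^2$, exactly one of them is $c$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}

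\begin{IEEEproof}
\textbf{Step 1.} Put $\bm P=\bm\Sigma_3^{-1}$ and
\begin{align*}
\bm A&=\begin{bmatrix}\bm\Sigma_1+\bm\mu_1\bm\mu_1^\top&\bm\mu_1\\ \bm\mu_1^\top&1\end{bmatrix},\\
\bm C&=\begin{bmatrix}\bm P&-\bm P\bm\mu_3\\ -\bm\mu_3^\top\bm P&1+\bm\mu_3^\top\bm P\bm\mu_3\end{bmatrix}.
\end{align*}
The Schur complement of the block $1$ in $\bm A$ is $\bm\Sigma_1$, and that of the block $\bm P$ in $\bm C$ is $1$. So both matrices are positive definite, with $|\bm A|=|\bm\Sigma_1|$ and $|\bm C|=|\bm P|$. Multiplying out,
\[
\Tr(\bm A\bm C)=\Tr(\bm P\bm\Sigma_1)+(\bm\mu_1-\bm\mu_3)^\top\bm P(\bm\mu_1-\bm\mu_3)+1 .
\]
By \eqref{eq:kl}, therefore, $D(\bm A\bm C)=2\KL(\N_1\|\N_3)$ for any two Gaussians $\N_1,\N_3$. Replacing either one by $\N_2=\N(\bm 0,\bm I)$ replaces its matrix by $\bm I$. Thus \eqref{eq:constraints} is equivalent to
\begin{equation}\label{eq:D}
D(\bm A)=\varphi(a),\qquad D(\bm C)=\varphi(b).
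\end{equation}

\textbf{Step 2.} The logarithms cancel in $D(\bm A\bm C)-D(\bm A)-D(\bm C)$, which leaves
\begin{equation}\label{eq:chain}
\begin{aligned}
2\bigl[\KL(\N_1\|\N_3)-\Delta_1-\Delta_2\bigr]
&=\Tr\bigl((\bm A-\bm I)(\bm C-\bm I)\bigr)\\
&\le\|\bm A-\bm I\|_F\,\|\bm C-\bm I\|_F\\
&\le ab .
\end{aligned}
\end{equation}
The first inequality is Cauchy--Schwarz. The second is Lemma~\ref{lem:norm}, applied to \eqref{eq:D}. This proves the bound.

\textbf{Step 3.} Suppose equality holds throughout \eqref{eq:chain}. Since $a,b>0$, the two norms equal $a$ and $b$, and equality in Cauchy--Schwarz gives $\bm C-\bm I=(b/a)(\bm A-\bm I)$. By Lemma~\ref{lem:norm}, there is a unit vector $\bm v\in\mathbb R^{n+1}$ with
\begin{equation}\label{eq:rankone}
\bm A-\bm I=a\,\bm v\bm v^\top,\qquad \bm C-\bm I=b\,\bm v\bm v^\top .
\end{equation}
The last diagonal entry of $\bm A-\bm I$ is $0$, so $\bm v=(\bm q^\top,0)^\top$ for a unit vector $\bm q\in\mathbb R^n$. The off-diagonal blocks of \eqref{eq:rankone} now give $\bm\mu_1=\bm 0$ and $\bm P\bm\mu_3=\bm 0$, hence $\bm\mu_3=\bm 0$. The upper left blocks give the rest of \eqref{eq:core-equality}.

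Conversely, for any unit vector $\bm q$, the parameters \eqref{eq:core-equality} give \eqref{eq:rankone} with $\bm v=(\bm q^\top,0)^\top$. Then the constraints \eqref{eq:D} hold, and the trace in \eqref{eq:chain} equals $ab$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
The map $\bm x\mapsto\bm B_2^{-1}(\bm x-\bm\mu_2)$ sends $\N_i$ to the Gaussian with parameters
\[
\bm\mu_i'=\bm B_2^{-1}(\bm\mu_i-\bm\mu_2),\qquad
\bm\Sigma_i'=\bm B_2^{-1}\bm\Sigma_i(\bm B_2^{-1})^\top .
\]
This is a bijection on Gaussians that leaves \eqref{eq:kl} unchanged and sends $\N_2$ to $\N(\bm 0,\bm I)$. Lemma~\ref{lem:core} therefore gives \eqref{eq:main}. It also shows that the pairs satisfying \eqref{eq:constraints} with equality in \eqref{eq:main} are exactly those whose primed parameters have the form \eqref{eq:core-equality}. Unit vectors $\bm q$ are precisely the first columns of orthogonal matrices $\bm Q$, and
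\[
\bm I+c\,\bm q\bm q^\top=\bm Q\diag(1+c,1,\dots,1)\bm Q^\top .
\]
Taking $c=a$ and $c=b$, and using $\bm\Sigma_i=\bm B_2\bm\Sigma_i'\bm B_2^\top$, turns \eqref{eq:core-equality} into \eqref{eq:equality}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

\begin{IEEEproof}
As $\Delta_1\to0$ we have $a\to0$ and $2\Delta_1=\varphi(a)=a^2/2+O(a^3)$. Hence $a=2\sqrt{\Delta_1}+O(\Delta_1)$, and likewise $b=2\sqrt{\Delta_2}+O(\Delta_2)$. It follows that
\[
\tfrac12ab=2\sqrt{\Delta_1\Delta_2}+O\bigl(\Delta_1\sqrt{\Delta_2}+\Delta_2\sqrt{\Delta_1}\bigr).
\]
Since $x^2y+xy^2\le x^3+y^3$ for $x,y\ge0$, the error is $O(\Delta_1^{3/2}+\Delta_2^{3/2})$, which is $o(\Delta_1)+o(\Delta_2)$.
\end{IEEEproof}

\end{document}
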